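# The largest hidden gradient sets the spectrum of a deep sinusoidal network initialised with random biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Initialisations for sinusoidal networks aim to keep both the gradients and the Fourier spectrum independent of depth. We determine how the two are related in a single network at initialisation, at fixed width $N\ge4$ and large depth $L$. The hidden layers are i.i.d., with a parameter density that has Gaussian tails and is bounded below near the origin. This includes the original SIREN and PyTorch schemes, and excludes zero biases.

Let $\lambda$ be the growth rate of the input gradient. If $\lambda<0$, the bandwidth stays bounded in probability. If $\lambda\ge0$, almost all the non-constant energy sits, on a logarithmic scale, at the frequency given by the *largest input gradient of any hidden layer*. At the edge of chaos, $\lambda=0$, the log-bandwidth divided by $\sqrt L$ converges to a half-normal law. Infinite-width theory predicts only polynomial broadening there. Hence no initialisation in this class controls both gradients and spectrum.

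For uniformly random phases we also prove a non-asymptotic inequality, valid for arbitrary weights and widths. It shows that balanced gradients force the root-mean-square frequency to grow at least like $\sqrt L$.

## 1 Introduction

### 1.1 Context and Motivation

Networks with sine activations (SIREN, Sitzmann et al., 2020) are a standard way to represent images, sounds and physical fields as functions of their coordinates. Deep ones tend to contain frequencies that the sampling grid cannot resolve, and these appear as noise between the samples.

Combette, Venaille and Pustelnik (2025) traced this defect to gradient growth. At infinite width they computed the curve of weight and bias scales $(c_w,c_b)$ on which gradients are normalised. Their experiments show that the spectrum still broadens at a point of this curve with $c_b>0$, and not at its endpoint $c_b=0$. They leave the relation between gradients and spectrum empirical, and suggest that other weight distributions might improve stability.

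We address the underlying question: **given one network of finite width, what do its gradients say about its frequencies?**

The mechanism is as follows. Two inputs at a small distance $r$ are at distance about $\gamma_\ell r$ in layer $\ell$, where $\gamma_\ell$ is the norm of the input gradient of that layer. Once this distance is of order one, the activations fold the input domain at scale $r$. Later layers may shrink the whole image, but they do not undo the folds. The frequency should therefore be $\max_\ell\gamma_\ell$, whatever the gradient at the output. We prove this. At the edge of chaos, $\log\gamma_\ell$ behaves like a centred random walk, whose maximum has order $\sqrt L$.

### 1.2 Related Work

**Frequency content.** Yüce et al. (2022) and Novello et al. (2025) expand sinusoidal networks in integer combinations of the input frequencies. Their expansions do not locate the energy at large depth. Di Lillo et al. (2024) classify the depth dependence of the power spectrum of infinitely wide networks. Combette et al. (2026) show, also at infinite width, that usable input correlations survive only at the zero-bias critical point.

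**Edge of chaos.** The infinite-width transition was described by Poole et al. (2016) and Schoenholz et al. (2017). On the critical curve with positive bias, the inverse squared distance between two inputs grows linearly with depth (Hayou et al., 2019). This corresponds to a bandwidth of order $\sqrt L$. At finite width, log-gradients perform a random walk (Sussillo and Abbott, 2014; Hanin and Nica, 2020). Caesar (2026) computes its drift and variance to order $1/N$ and recommends initialising where the drift vanishes. We know of no earlier result on the spectrum at that point.

**Random dynamical systems.** The sign of the Lyapunov exponent governs the two-point motion of a stochastic flow (Baxendale and Stroock, 1988; Baxendale, 1991). A positive exponent leads to mixing (Dolgopyat et al., 2004) and a negative one to synchronisation (Flandoli et al., 2017). Our two non-critical cases are analogues of these results. Yu, Ott and Chen (1990) modelled the logarithmic size of a cloud of points near the transition by a reflected random walk, and Proposition A.1 makes this picture rigorous for networks. The main new difficulty is that a critical network is almost constant, so mixing must be proved relative to a very small random amplitude.

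### 1.3 Contributions

- For the initialisations of Section 2.1, at any fixed width $N\ge4$, we locate the spectrum of a typical deep network in all three phases (Theorem 3.1). The critical bandwidth is a stretched exponential of the depth.
- In this class, the spectrum stays bounded if and only if the gradients vanish exponentially (Corollary 3.1).
- With uniform phases, we bound the mean-square frequency from below by the layer-wise gradients, for every width, depth and weight distribution (Theorem 3.2).
- In the class of Section 2.1 with $\lambda\ge0$, gradient descent on the output layer needs superpolynomially many steps to make progress on a fixed smooth signal (Corollary 4.1).

## 2 Preliminaries

### 2.1 Architecture and initialisation

Inputs lie in $\Omega=[-1,1]^d$, which carries the uniform probability measure. The network has width $N$:

$$h_0(x)=\sin(W_0x+b_0),\qquad h_\ell=\sin(W_\ell h_{\ell-1}+b_\ell)\quad(1\le \ell\le L),\qquad \Psi=a\cdot h_L+a_0 .$$

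The output bias $a_0$ plays no role. We call an initialisation **regular** if:

1. the layers are independent, and $(W_\ell,b_\ell)_{\ell\ge1}$ are identically distributed;
2. each of $(W_0,b_0)$, $(W_1,b_1)$ and $a$ has a density bounded by $Ce^{-c|\cdot|^2}$;
3. the density of $(W_1,b_1)$ is bounded below by a positive constant near the origin.

These laws do not depend on $L$. Independent centred uniform or Gaussian entries with positive variances are regular. This covers the original SIREN scheme and the PyTorch default. It also covers the family of Combette et al. (2025),

$$(W_\ell)_{ij}\sim\mathcal U\big(-c_w/\sqrt N,\;c_w/\sqrt N\big),\qquad (b_\ell)_i\sim\mathcal N(0,c_b^2),\tag{1}$$

whenever $c_w,c_b>0$, with any first-layer frequency $\omega_0>0$.

### 2.2 Spectrum and gradients

Expand $\Psi$ in the orthonormal cosine basis of $\Omega$, whose elements are proportional to $\prod_j\cos(\pi k_j(x_j+1)/2)$ for $k\in\{0,1,\dots\}^d$. Mode $k$ has frequency $\nu_k=\pi|k|/2$. The **spectrum** is the random probability measure

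$$\mu_L(k)=\frac{|\widehat\Psi_k|^2}{\operatorname{Var}_\Omega\Psi},\qquad k\ne0 .$$

It describes one network, and is unchanged by shifting or rescaling the output. The same definition applies to the vector $h_L$. For fixed $\alpha\in(0,1)$, the **bandwidth** $B_L$ is the smallest $B$ with $\mu_L\{\nu_k\le B\}\ge\alpha$.

Fix any $x_0\in\Omega$ and set

$$\gamma_\ell=\|\nabla h_\ell(x_0)\|,\qquad \Gamma_L=\max_{0\le\ell\le L}\gamma_\ell .$$

## 3 Gradients and Fourier spectrum

### 3.1 Gradient scaling

The first statement collects standard facts. We write $Z$ for a standard normal variable.

**Proposition 3.1 (Gradient growth).** *For a regular initialisation there are constants $\lambda\in\mathbb R$ and $\sigma>0$, depending only on the law of $(W_1,b_1)$, such that $\ell^{-1}\log\gamma_\ell\to\lambda$ almost surely and, if $\lambda=0$,*

$$L^{-1/2}\log\Gamma_L\Longrightarrow\sigma|Z| .$$

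*In the family (1), for every $N$ and $c_b>0$, each of the cases $\lambda<0$, $\lambda=0$ and $\lambda>0$ occurs for some $c_w$.*

The proof is in Appendix A.2. We call the three cases ordered, critical and chaotic.

### 3.2 The spectrum of a single network

**Theorem 3.1 (Spectrum at finite width).** *Fix $d\ge1$, $N\ge4$ and a regular initialisation.*

1. *If $\lambda<0$, then $\Gamma_L$ is almost surely bounded, and $\sum_k\nu_k^2\mu_L(k)$ is bounded in probability as $L\to\infty$.*
2. *If $\lambda\ge0$, let $w=L^{2/5}$ when $\lambda=0$ and $w=L^{3/5}$ when $\lambda>0$. There is $c>0$ such that, for all large $L$, with probability at least $1-e^{-L^c}$,*

$$\mu_L\big\{k:\ |\log\nu_k-\log\Gamma_L|>w\big\}\le e^{-L^c}\tag{2}$$

*and*

$$\big|\tfrac12\log\operatorname{Var}_\Omega\Psi-\log(\gamma_L/\Gamma_L)\big|\le w.\tag{3}$$

*Both bounds also hold with $h_L$ in place of $\Psi$.*

The proof is in Appendices A.3–A.6. In both cases of part 2, $w$ is negligible compared with $\log\Gamma_L$. The frequency is thus $\Gamma_L$, the amplitude is $\gamma_L/\Gamma_L$, and the final gradient $\gamma_L$ measures only their product.

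**Corollary 3.1.** *Under the assumptions of Theorem 3.1, for every $\alpha\in(0,1)$:*

| Phase | Bandwidth |
|---|---|
| $\lambda<0$ | $B_L$ is bounded in probability |
| $\lambda=0$ | $L^{-1/2}\log B_L\Rightarrow\sigma\lvert Z\rvert$ |
| $\lambda>0$ | $L^{-1}\log B_L\to\lambda$ in probability |

*In particular, the bandwidth stays bounded if and only if the input gradients vanish exponentially.*

This follows directly from Theorem 3.1 and Proposition 3.1.

**Remark 3.1.** At $\lambda=0$ the bandwidth remains random at leading order, so it depends strongly on the seed. It can still be read from one forward pass with derivatives, at the single point $x_0$.

**Remark 3.2.** The point $(c_w,c_b)=(\sqrt3,0)$ is not regular, and we make no claim about its spectrum. Its gradients do vanish exponentially at fixed width. Indeed $|\cos|\le1$ and $\mathbb E|W_1v|^2=1$ for unit $v$, so Jensen's inequality and compactness give $\sup_v\mathbb E\log|W_1v|<0$.

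**Remark 3.3.** The proof of Theorem 3.1 uses only that the activation is bounded, analytic and non-polynomial, together with the estimate (A.2) and the remainder bound in (A.5). The hyperbolic tangent has these properties, with (A.2) following from $\tanh'z\ge e^{-2|z|}$. The theorem therefore holds for tanh networks too.

### 3.3 Arbitrary weight distributions

Theorem 3.1 is asymptotic and excludes structured weights such as orthogonal matrices. When the biases are uniform modulo $2\pi$, which is the limit $c_b\to\infty$ of (1), periodicity gives a lower bound without either restriction.

**Theorem 3.2 (Series law).** *Allow arbitrary layer widths. Let the entries of $b_0,\dots,b_L$ be independent and uniform on $[0,2\pi]$. Let $(W_0,\dots,W_L,a)$ have any joint law independent of the biases. Assume that $G_\ell=\mathbb E|\nabla_{b_\ell}\Psi(x)|^2$ lies in $(0,\infty)$ and that $\mathbb E|\nabla\Psi(x)|^2<\infty$. These quantities do not depend on $x$, and for all $x,y$, with $1/0=\infty$,*

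$$\frac1{\mathbb E|\Psi(x)-\Psi(y)|^2}\ \ge\ \frac1{\mathbb E|\nabla\Psi(x)\cdot(x-y)|^2}+\frac1{12}\sum_{\ell=0}^L\frac1{G_\ell}.\tag{4}$$

*Consequently*

$$\frac{\mathbb E\sum_k\nu_k^2|\widehat\Psi_k|^2}{\mathbb E\sum_{k\ne0}|\widehat\Psi_k|^2}\ \ge\ \frac{\bar\omega^2}{6}\sum_{\ell=0}^L\frac{G_0}{G_\ell},\tag{5}$$

*where $\bar\omega^2=\mathbb E|\nabla\Psi|^2/G_0$ is a weighted mean of the squared norms of the rows of $W_0$.*

The proof is in Appendix A.7. It adapts the linear-fractional comparison that Agresti (1975) used for branching processes.

If the $G_\ell$ agree up to a constant factor, (5) gives a root-mean-square frequency of order at least $\bar\omega\sqrt L$. With uniform phases, no design of the weights avoids this.

## 4 A consequence for learning

Freeze the hidden layers and centre the features: $\tilde h=h_L-\int h_L$. Put $\Sigma=\int\tilde h\tilde h^\top$. For a nonzero target $f\in H^1(\Omega)$ of mean zero, run gradient descent on $\frac12\int(a\cdot\tilde h-f)^2$ from $a=0$. Allow any stable step $\eta\le2/\|\Sigma\|$, so that a small amplitude can be fully compensated.

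**Corollary 4.1.** *Under the assumptions of Theorem 3.1 with $\lambda\ge0$, there is $c>0$ such that, with probability tending to one, the first $e^{L^c/2}$ steps reduce this loss by $o(1)$.*

*Proof.* Take $c<1/3$ in (2). Let $g=\int f\tilde h$ and $V=\operatorname{Tr}\Sigma$. With probability tending to one, $\log\Gamma_L-w\ge L^{1/3}$. Splitting the modes at frequency $e^{L^{1/3}}$ gives

$$|g|\le\sqrt V\,\big(\|f\|_2\,e^{-L^c/2}+\|\nabla f\|_2\,e^{-L^{1/3}}\big).$$

The iterates satisfy $a^{(s+1)}=(I-\eta\Sigma)a^{(s)}+\eta g$, so $|a^{(s)}|\le s\eta|g|$. The loss has decreased by at most $a^{(s)}\cdot g\le2Ns|g|^2/V=O(se^{-L^c})$. ∎

## 5 Discussion, conclusion, perspectives

For regular initialisations at fixed width, cancelling the drift of the gradients does not control the spectrum, because the spectrum records their largest fluctuation. This supports the recommendation of Combette et al. (2025) to avoid random biases, and identifies $\max_\ell\gamma_\ell$ as the quantity to monitor.

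Our constants depend on $N$. The expansion of Caesar (2026) gives $\sigma^2$ of order $1/N$. This suggests that the stretched exponential replaces the infinite-width law once $L$ exceeds $N$, but we have not proved this crossover. We have not optimised the window $w$. The evolution of the spectrum when the hidden layers are trained is not addressed here.

## A Mathematical Appendix

The constants $c,C$ and the exponent $K\ge2$ depend only on $N$, $d$ and the layer laws. They may change from line to line. The parameters $t$ and $T$ always exceed a large constant. Replacing $t$ by a multiple of itself turns a failure probability $Ce^{-t}$ into $e^{-t}$, and we do this without comment.

### A.1 The gradient walk

Let $Q=[-1,1]^N$ and $F_k(u)=\sin(W_ku+b_k)$ for all $k\ge1$. Let $\mathcal F_k$ be generated by the layers up to $k$. A *trajectory* is a sequence $u_k=F_k(u_{k-1})$ with $u_0\in Q$. All trajectories use the same layers. Along one of them, set

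$$z_k=W_ku_{k-1}+b_k,\qquad J_k=\operatorname{diag}(\cos z_k)W_k,\qquad J_{k,\ell}=J_\ell\cdots J_{k+1}.$$

Given a unit vector $v_0$, set

$$S_k=\log|J_{0,k}v_0|,\qquad v_k=e^{-S_k}J_{0,k}v_0,\qquad M_k=\max_{0\le j\le k}S_j\ge0 .$$

Finally, let $R_k$ be the diameter of $F_k\circ\dots\circ F_1(Q)$. All estimates are uniform in the starting points and vectors.

Since $Q$ is bounded, regularity implies that the conditional density $p$ of $(W_k,z_k)$ given $\mathcal F_{k-1}$ satisfies

$$c\,\mathbf 1\{\|W\|+|z|\le c\}\ \le\ p(W,z)\ \le\ Ce^{-c(\|W\|^2+|z|^2)}.\tag{A.1}$$

Let a unit vector $v$ and a point $u'\in Q\setminus\{u_{k-1}\}$ be $\mathcal F_{k-1}$-measurable. If $X$ is either $|J_kv|$ or $|F_k(u')-u_k|/|u'-u_{k-1}|$, then

$$\mathbb P(|\log X|>s\mid\mathcal F_{k-1})\le Ce^{-cs}.\tag{A.2}$$

The upper tail follows from $X\le\|W_k\|$. For the lower tail, keep only the first coordinate. Write $u'-u_{k-1}=Dv$ in the second case, and put $g=(W_kv)_1$. That coordinate contributes $g\cos z_{k,1}$ in the first case and $2\cos(z_{k,1}+Dg/2)\cdot D^{-1}\sin(Dg/2)$ in the second. By (A.1) and $D\le2\sqrt N$, each factor has modulus below $\varepsilon$ with probability at most $C\varepsilon$. The same proof gives (A.2) for the input layer.

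**Lemma A.1.** *There are $\lambda\in\mathbb R$, $\sigma>0$ and a martingale $Y$ with $Y_0=0$ and $|Y_k-S_k+\lambda k|\le C$. Its increments $\xi_k$ satisfy*

$$\mathbb E[e^{c|\xi_k|}\mid\mathcal F_{k-1}]\le C,\qquad \mathbb E[\xi_k^2\mid\mathcal F_{k-1}]\ge c .$$

*Along any sequence of starting states, $m^{-1/2}Y_{\lfloor m\,\cdot\rfloor}$ converges to $\sigma$ times a Brownian motion.*

*Proof.* The pair $(u_k,v_k)$ is a Markov chain whose new state is a function of $(z_k,W_kv_{k-1})$. By (A.1), its kernel $P$ dominates a fixed nonzero measure. By Doeblin's theorem, $P^k$ converges to an invariant law $\pi$ in total variation, uniformly and geometrically (Meyn and Tweedie, 2009).

The function $g(u_0,v_0)=\mathbb ES_1$ is bounded by (A.2). Set $\lambda=\pi(g)$ and $\varphi=\sum_{j\ge0}P^j(g-\lambda)$, which is bounded. Then

$$Y_k=S_k-\lambda k+\varphi(u_k,v_k)-\varphi(u_0,v_0)$$

is a martingale. The exponential moment follows from (A.2). The variance is bounded below because a small enough $\|W_k\|$ forces $\xi_k\le-1$.

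The averages of the conditional variances converge in probability to a constant $\sigma^2>0$. Together with the moment bound, this gives the hypotheses of the martingale invariance principle (Hall and Heyde, 1980). ∎

For predictable $\epsilon_k\in\{0,1\}$ and $|\theta|\le c$, the moment bound shows that

$$\exp\Big(\theta\sum_{j\le k}\epsilon_j\xi_j-C\theta^2\sum_{j\le k}\epsilon_j\Big)\ \text{ is a supermartingale.}\tag{A.3}$$

In particular, for $s\ge0$ and every fixed $\varepsilon>0$,

$$\mathbb P\Big(\max_{k\le n}|Y_k|>Ct\sqrt n\Big)\le e^{-t},\qquad \mathbb P\big(|S_n-\lambda n|>\varepsilon n+s\big)\le Ce^{-c_\varepsilon(n+s)}.\tag{A.4}$$

### A.2 Linearisation

If $\Delta_j$ is the difference between any trajectory and $u_j$, Taylor's formula gives

$$\Delta_\ell=J_{k,\ell}\Delta_k+\sum_{j=k+1}^{\ell}J_{j,\ell}E_j,\qquad |E_j|\le\|W_j\|^2|\Delta_{j-1}|^2 .\tag{A.5}$$

**Lemma A.2.** *Fix a second trajectory $u'$ with $u'_0\ne u_0$, and put $D_k=|u'_k-u_k|$. There is $C_0$ such that, for $m\le e^t$ and $\Lambda=e^{C_0t}$, the following hold for all $k\le\ell\le m$ with probability at least $1-e^{-t}$.*

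*(a) The increments of $S$ have modulus at most $C_0t$, and $\|J_{k,\ell}\|\le\Lambda e^{S_\ell-S_k}$.*

*(b) For any trajectory, put $\delta_j=|\Delta_k|e^{S_j-S_k}$. If $\min(|\Delta_j|,\delta_j)\le\Lambda^{-10}$ for all $k\le j<\ell$, then $|\Delta_\ell|\le2\Lambda\delta_\ell$. For the trajectory $u'$, the same hypothesis also gives $D_\ell\ge\delta_\ell/(2\Lambda)$.*

*(c) $\log D_\ell\ge S_\ell+\min(\log D_0,\,-M_\ell)-Ct$.*

*Proof.* For $k<\ell$, write $J_{k,\ell}=AW_{k+1}$. The matrix $A$ depends only on $z_{k+1}$ and on later layers. If $e$ is a top right singular vector of $A$, then

$$|J_{k,\ell}v|\ge\|J_{k,\ell}\|\,\frac{|e\cdot W_{k+1}v|}{\|W_{k+1}\|}.$$

Condition on the later layers and use (A.1). For every $\mathcal F_k$-measurable unit vector $v$, we obtain

$$\mathbb P\big(\|J_{k,\ell}\|>e^s|J_{k,\ell}v|\big)\le Ce^{-cs}.\tag{A.6}$$

Apply this to $v_k$ and to the direction of $u'_k-u_k$. Take a union bound, using also (A.1) and (A.2). For $C_0$ large this gives (a), and also

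$$\|W_k\|\le\Lambda,\qquad D_k\ge D_{k-1}/\Lambda,\qquad |J_{k,\ell}(u'_k-u_k)|\ge\Lambda^{-1}e^{S_\ell-S_k}D_k .$$

We prove (b) by induction on $\ell$. If it holds at earlier times, then $|\Delta_{j-1}|\le2\Lambda\delta_{j-1}$ and $|\Delta_{j-1}|\le2\Lambda^{-9}$ for $k<j\le\ell$. Also $e^{S_\ell-S_j}\delta_{j-1}\le\Lambda\delta_\ell$. The sum in (A.5) is therefore at most

$$m\cdot\Lambda\cdot\Lambda^2\cdot2\Lambda^{-9}\cdot2\Lambda\cdot\Lambda\delta_\ell\le4\Lambda^{-3}\delta_\ell\le\delta_\ell/(2\Lambda).$$

Both bounds follow.

For (c), let $k\le\ell$ be minimal such that $D_j\le\Lambda^{-10}$ for all $k\le j<\ell$. Either $k=0$, or $D_k\ge D_{k-1}/\Lambda\ge\Lambda^{-11}$. Apply (b), using $S_k\le M_\ell$ in the second case. ∎

To each input $x$ we attach the trajectory $u_k=h_k(x)$, with $v_0$ the direction of $\partial_1h_0(x)$. For $x=x_0$,

$$|\partial_1h_0(x_0)|\,e^{S_\ell}\le\gamma_\ell\le\|W_0\|\,\|J_{0,\ell}\| .$$

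Hence, for $L\le e^t$, with probability at least $1-e^{-t}$,

$$|\log\gamma_\ell-S_\ell|\le Ct\quad\text{for all }\ell\le L.\tag{A.7}$$

**Proof of Proposition 3.1.** Take $t=2\log L$ in (A.7). The two limits follow from Lemma A.1, (A.4), the Borel–Cantelli lemma and the reflection principle.

In the family (1), $|\lambda-\mathbb ES_m/m|\le C/m$ locally uniformly in $c_w$. Also $\mathbb ES_m$ is continuous in $c_w$, by the uniform integrability in (A.2). So $\lambda$ is continuous. As $c_w\to0$, we have $\lambda\le\mathbb E\log\|W_1\|\to-\infty$. Keeping one coordinate of $J_1v$, and integrating over the bias first, gives $\lambda\ge\log c_w-C$ with $C$ independent of $c_w$. The intermediate value theorem concludes. ∎

### A.3 Distances follow a reflected walk

**Lemma A.3.** *Let $\lambda=0$ and let $T$ be an integer. With probability at least $T^{-C}$, we have $R_k\le e^{-T}$ for some $k\le T^5$.*

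*Proof.* Take $m=T^5$ and $t=\log m$ in Lemma A.2. By (A.1), $R_1\le\Lambda^{-11}$ with probability at least $T^{-C}$. Restart the walk after this layer, and let $\kappa$ be the exit time of $Y$ from $(-2T,1)$.

Treat separately the increments larger than $T$, which have exponentially small moments. Optional stopping gives

$$c\,\mathbb E(\kappa\wedge n)\le\mathbb EY_{\kappa\wedge n}^2\le9T^2+Ce^{-cT}\mathbb E(\kappa\wedge n),$$

so $\mathbb E\kappa\le CT^2$. If $q$ is the probability of a downward exit, then $0=\mathbb EY_\kappa\ge1-q-3Tq-Ce^{-cT}$. Hence $q\ge c/T$.

With probability at least $c/T-CT^2/m-1/m\ge c'/T$, the exit is downward, $\kappa<m$, and Lemma A.2 applies. Then $S\le C$ up to $\kappa$ and $S_\kappa\le-2T+C$. Part (b), applied to all trajectories, bounds the diameter at that time by $e^{-T}$. ∎

**Proposition A.1.** *Let $\lambda\ge0$ and $m\le e^t$, and let $D_\ell$ be as in Lemma A.2. With probability at least $1-e^{-t}$, for all $\ell\le m$,*

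$$|\log R_\ell-(S_\ell-M_\ell)|\le t^K,\tag{A.8}$$

$$\big|\log(D_\ell/R_\ell)-\min(0,\ M_\ell+\log D_0)\big|\le t^K.\tag{A.9}$$

*Proof.* It suffices to prove

$$\log R_\ell\le S_\ell-M_\ell+t^K.\tag{A.10}$$

Indeed, Lemma A.2(c) for a pair with $D_0\ge1$ then gives (A.8). For the given pair it gives the lower bound in (A.9). The upper bound follows from Lemma A.2(b) if $D_0e^{M_\ell}\le\Lambda^{-10}$, and from $D_\ell\le R_\ell$ otherwise.

If $\lambda>0$, then (A.4) and a union bound give $M_\ell-S_\ell\le Ct$. Since $R_\ell\le2\sqrt N$, this proves (A.10).

Let $\lambda=0$ and $T=\lceil t^2\rceil$. Define stopping times by $\alpha_0=0$ and

$$\beta_i=\inf\{k\ge\alpha_i:R_k\le e^{-T}\},\qquad \alpha_{i+1}=\inf\{k>\beta_i:S_k\ge S_{\beta_i}+T/2\}.$$

Call the steps in $(\alpha_i,\beta_i]$ *active*, and let $\epsilon_k$ be their indicator, which is predictable. Put $H=T^{C}$ with $C$ large. With probability at least $1-Ce^{-t}$, Lemma A.2 applies and the following two facts hold.

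- Every active interval starting by time $m$ has length at most $H$. This follows from Lemma A.3, applied to consecutive blocks of $T^5$ layers, and a union bound.
- Over every subinterval of $[0,m]$, we have $\sum\epsilon_k\xi_k\ge-4tH-(C/H)\sum\epsilon_k$. This follows from (A.3) with $\theta=-1/H$.

Over each interval $(\beta_i,\alpha_{i+1}]$, the martingale $Y$ gains at least $T/2-C$. Hence, for $i\le j$ with $\alpha_j\le m$,

$$Y_{\alpha_j}-Y_{\alpha_i}\ge(j-i)(T/2-C)-4tH\ge-4tH .$$

Now let $\alpha_j\le\ell<\alpha_{j+1}$. Up to time $m$, the walk stays below $S_{\alpha_i}+CtH$ on each $[\alpha_i,\alpha_{i+1})$. The last display therefore gives

$$M_\ell\le S_{\alpha_j}+CtH .$$

If $\ell\le\beta_j$, then $S_\ell\ge S_{\alpha_j}-CtH$, and (A.10) follows from $R_\ell\le2\sqrt N$.

If $\ell>\beta_j$, Lemma A.2(b) applies to all trajectories from time $\beta_j$, because $\delta_i\le e^{-T/2}\le\Lambda^{-10}$. It gives

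$$\log R_\ell\le S_\ell-S_{\beta_j}+Ct\le S_\ell-M_\ell+CtH .\qquad∎$$

Since $R_\ell$ does not depend on the trajectory, (A.8) says that different walks have almost the same reflection. This forces their maxima to be close.

**Lemma A.4.** *Let $\lambda\ge0$ and $m\le e^t$. For two trajectories, with probability at least $1-e^{-t}$, the quantity $\max_{\ell\le m}|M_\ell-M'_\ell|$ is at most $t^Km^{3/8}$ if $\lambda=0$, and at most $t^Km^{1/2}$ if $\lambda>0$.*

*Proof.* For $\lambda>0$ this follows from (A.4). Let $\lambda=0$. By (A.8), the martingale $Y-Y'$ stays within $Ct^K$ of $M-M'$.

Let $n=\lceil\sqrt m\,\rceil$, and let $\zeta_1,\dots,\zeta_n$ be the increments of $Y-Y'$ over consecutive blocks of length $n$. By (A.4), outside probability $Ce^{-t}$, its oscillation in each block is at most $Ct\sqrt n$, and $M_{n^2}+M'_{n^2}\le Ctn$. Since $M$ and $M'$ are monotone,

$$\sum_i|\zeta_i|\le Cnt^K,\qquad\text{and so}\qquad \sum_i\zeta_i^2\le Ct^{K+1}n^{3/2}.$$

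For real $s$ we have $e^{s-s^2}\le1+s+|s|\mathbf 1\{s<-1/2\}\le1+s+8s^4$. The conditional fourth moment of $\zeta_i$ is at most $Cn^2$. Thus, for $\theta=\pm n^{-3/4}$,

$$(1+C/n)^{-j}\exp\sum_{i\le j}(\theta\zeta_i-\theta^2\zeta_i^2)$$

is a supermartingale. The maximal inequality gives $\max_j|\sum_{i\le j}\zeta_i|\le Ct^{K+1}n^{3/4}$ outside probability $Ce^{-t}$. Adding the oscillation within a block proves the claim. ∎

### A.4 Exchanging two inputs

Let $U_k=(u_k^1,\dots,u_k^5)$ be five trajectories. Call a state *$\varepsilon$-separated* if all its pairwise distances are at least $\varepsilon$.

**Lemma A.5.** *Let $\lambda\ge0$ and $N\ge4$, and let $T$ be an integer. Let $\mathcal N$ count the times $k\le m$ at which $U_k$ is $e^{-T}$-separated. Let $\chi\in\{0,1\}$ depend only on the first two trajectories up to time $m$. Let $g:Q^5\to[-1,1]$ change sign when its last two arguments are exchanged. Then*

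$$|\mathbb E[\chi\,g(U_m)]|\le\mathbb P(\chi=1,\ \mathcal N<T^6)+e^{-T}.$$

*Proof.* Let $A(U)$ be the $(N+1)\times5$ matrix with columns $(u^i,1)$. Call $U$ *$\eta$-generic* if the smallest singular value of $A(U)$ is at least $\eta$. Below, $\varepsilon,\eta\le1/2$.

*Step 1: generic states regenerate.* If $U_0$ is $\eta$-generic, the map $(W,b)\mapsto[W\ b]A(U_0)$ is onto, with singular values in $[\eta,C]$. The five pre-activations therefore have joint density at least $c$ on the Euclidean ball of radius $c\eta$. This ball is invariant under permutations of the five points. So the law of $U_1$ dominates $\eta^C\rho_\eta$, for an exchangeable probability $\rho_\eta$ that does not depend on $U_0$.

*Step 2: separated states become generic.* Let $\Phi(U)$ be the Lebesgue integral of $\det(A^\top A)$, evaluated at the image of $U$ under one layer, over a small ball of parameters $(W,b)$. It is real-analytic in $U$ and vanishes when two points coincide.

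Suppose the points are distinct and $\sum_ic_i\sin(\omega\cdot u^i+\beta)=0$ for all small $(\omega,\beta)$. Differentiating in $\omega$ at $0$ shows that $\sum_ic_iP(u^i)=0$ for every polynomial $P$, so all $c_i$ vanish. Hence four neurons can complete $(1,\dots,1)$ to a basis of $\mathbb R^5$, and $\Phi(U)>0$.

The inequality of Łojasiewicz (1959) states that, on a compact set, the modulus of a real-analytic function is at least a constant times a power of the distance to its zero set. It gives $\Phi\ge\varepsilon^C$ on $\varepsilon$-separated states. The entries of $A$ are bounded. Hence such a state becomes $\varepsilon^C$-generic in one step with probability at least $\varepsilon^C$.

*Step 3: separation improves.* Start from an $e^{-T}$-separated state and run $T^3$ layers, with $t=3\log T$. Let $\ell$ be a time at which the first walk attains its maximum. With probability tending to one as $T\to\infty$, this maximum exceeds $T^{5/4}$ if $\lambda=0$, and $\lambda T^3/2$ if $\lambda>0$.

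By Lemma A.4, all five running maxima then exceed $T$ at time $\ell$. By (A.8), $\log R_\ell\ge-t^K$. By (A.9), all ten distances are at least $e^{-t^K}R_\ell$. So, with probability at least $1/2$, the chain reaches an $e^{-T_1}$-separated state within $T^3$ steps, where $T_1=\lceil(\log T)^K\rceil$.

Apply this once more, to reach separation $e^{-T_2}$ with $T_2=\lceil(\log T_1)^K\rceil=o(\log T)$. Let $\eta=e^{-CT_2}$ be the resulting level of genericity in Step 2.

*Step 4: splitting.* We use the standard splitting construction (Meyn and Tweedie, 2009). Whenever the state is $\eta$-generic, draw the next state from $\rho_\eta$ with probability $\eta^C$, and from the residual kernel otherwise. This does not change the law of the chain. Let $\varrho$ be the first time a state is drawn from $\rho_\eta$.

Given $\varrho$ and the earlier states, the path from time $\varrho$ on is exchangeable. Exchanging its last two components preserves $\chi$ and changes the sign of $g$. Hence $\mathbb E[\chi g(U_m);\varrho\le m]=0$.

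From any $e^{-T}$-separated state, such a draw occurs within $3T^3$ steps with probability at least $\frac14e^{-CT_2}\ge1/T$. If $\mathcal N\ge T^6$, at least $T^3/3-2$ disjoint attempts are completed by time $m$. The strong Markov property gives

$$\mathbb P(\mathcal N\ge T^6,\ \varrho>m)\le(1-1/T)^{T^3/3-2}\le e^{-T}.\qquad∎$$

### A.5 Proof of Theorem 3.1 for $\lambda\ge0$

Fix an exponent $K$ that is valid in Proposition A.1 and Lemma A.4. Set

$$t=L^\varepsilon,\qquad \tau=t^K,\qquad t'=\tau^2,\qquad \tau'=(t')^K,\qquad T=\lceil(\tau')^2\rceil,$$

with $\varepsilon>0$ so small that $T\le L^{1/100}$. Here *likely* means with probability at least $1-Ce^{-t}$. The letters $S,M$ now refer to the input $x_0$. Put $D_\ell(x,y)=|h_\ell(x)-h_\ell(y)|$ and $V=\operatorname{Var}_\Omega h_L=\frac12\iint D_L^2$.

**Amplitude.** For each pair with $|x-y|\ge1$, (A.2) and (A.9) show that $D_L(x,y)\ge e^{-\tau-Ct}R_L$ is likely. By Fubini's theorem and Markov's inequality, it likely holds for half of these pairs. Therefore, likely,

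$$e^{-3\tau}R_L^2\le V\le R_L^2.\tag{A.11}$$

With (A.7) and (A.8), this proves (3) for $h_L$, with error $C\tau$.

**Good pairs.** Use (A.2), (A.9) and Lemma A.4 with $t'$ in place of $t$. Each fixed pair $x\ne y$ is, with probability at least $1-Ce^{-t'}$, *good* in the following sense: for all $\ell\le L$,

$$\log|x-y|+M_\ell\ge w/4\ \Longrightarrow\ D_\ell(x,y)\ge e^{-\tau'}R_\ell,\tag{A.12}$$

$$\log|x-y|+M_\ell\le-w/2\ \Longrightarrow\ D_\ell(x,y)\le e^{-w/4}R_\ell.\tag{A.13}$$

**From pairs to frequencies.** Write $\mathbf E$ for an average over inputs, with the network fixed. Let $x$ be uniform and let $\zeta$ be a standard Gaussian vector. Let $y$ be the point $x+r\zeta$, folded back into $\Omega$ by reflections. Then $y$ is uniform and $|x-y|\le r|\zeta|$. For $r,s\le1$, the event $|x-y|\le sr$ has probability at most $Cs$. For any square-integrable $\phi$,

$$\mathcal C_\phi(r):=\mathbf E\langle\phi(x),\phi(y)\rangle-\Big|\int\phi\Big|^2=\sum_{k\ne0}e^{-r^2\nu_k^2/2}|\widehat\phi_k|^2\ \ge0.$$

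Thus the energy of $h_L$ above frequency $1/r$ is at most $C\,\mathbf ED_L(x,y)^2$. Its non-constant energy below $1/r$ is at most $C\,\mathcal C_{h_L}(r)$.

We use the scales $r=e^{-j}$ for integers $0\le j\le L^2$. They suffice, since $M_L\le CtL$ is likely.

**High frequencies.** By Fubini's theorem, Markov's inequality and a union bound, it is likely that at every scale the pairs that are not good have $\mathbf E$-measure at most $e^{-t'/2}$. Take $j=\lceil M_L+3w/4\rceil$. Then (A.13) applies to every good pair with $|\zeta|\le e^{w/4}$. The energy above $e^j$ is therefore at most

$$Ce^{-t'/2}R_L^2\le Ce^{3\tau-t'/2}V.\tag{A.14}$$

**Low frequencies.** Fix $x_1\in\Omega$ with $|x_1-x_0|\ge1$. Let $\phi(x)$ be the projection onto the unit ball of

$$\frac{h_L(x)-h_L(x_0)}{e^{2\tau}D_L(x_0,x_1)} .$$

It is likely that $D_L(x_0,x_1)\ge e^{-2\tau}R_L$. In that case the projection does nothing, and $\mathcal C_{h_L}\le e^{4\tau}R_L^2\,\mathcal C_\phi$.

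Fix $j$, and let $\kappa$ be the first time at which $S\ge j+w/2$. Let $\chi_j$ be the indicator that $D_\ell(x_0,x_1)\ge e^{-\tau}$ for at least $T^6$ times $\ell\in[\kappa,L]$. With $y'$ an independent uniform input,

$$\mathcal C_\phi(r)=\mathbf E\langle\phi(x),\ \phi(y)-\phi(y')\rangle.$$

Outside a set of $\mathbf E$-measure $Ce^{-w/4}$, the five points $x_0,x_1,x,y,y'$ have mutual distances at least $re^{-w/4}$. Fix such points. The integrand is a function of their five final states. It is bounded by $2$ and is antisymmetric in the last two.

Apply Lemma A.5 from time $\kappa$, conditionally on $\mathcal F_\kappa$. If all ten pairs are good, then (A.12) applies to them at all times $\ell\ge\kappa$. At each time counted by $\chi_j$, their distances are then at least $e^{-\tau'-\tau}\ge e^{-T}$. So $\mathbb P(\chi_j=1,\mathcal N<T^6)\le Ce^{-t'}$. Averaging over the points gives

$$\mathbb E\big[\chi_j\,\mathcal C_\phi(e^{-j})\big]\le Ce^{-t'}.$$

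The random variable is nonnegative. Hence it is likely to be at most $e^{-t'/2}$ for all $j\le L^2$ at once.

Now take $j=\lfloor M_L-3w/4\rfloor$. If $j<0$, there is no nonzero frequency below $e^j$. Otherwise, the walk rises by at least $w/4-Ct$ after time $\kappa$, in steps of size at most $Ct$. It therefore has at least $T^6$ record times in $[\kappa,L]$. At each of them $S_\ell=M_\ell$, and Lemma A.2(c) gives $D_\ell(x_0,x_1)\ge e^{-Ct}\ge e^{-\tau}$. So $\chi_j=1$, and the non-constant energy below $e^j$ is at most

$$Ce^{4\tau-t'/2}R_L^2\le Ce^{7\tau-t'/2}V.\tag{A.15}$$

By (A.7), $|\log\Gamma_L-M_L|\le Ct$. Thus (A.14) and (A.15) prove (2) for $h_L$, with right-hand side $e^{-t'/3}$.

**The output layer.** Condition on the hidden layers. By Markov's inequality, the energy of $\Psi$ outside the band is likely at most $e^t$ times that of $h_L$. If $e$ is a top eigenvector of the covariance of $h_L$, then

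$$(a\cdot e)^2\,V/N\le\operatorname{Var}_\Omega\Psi\le|a|^2V.$$

It is likely that $e^{-t}\le|a\cdot e|$ and $|a|\le e^t$. This proves (2) and (3) for $\Psi$, with any $c<\varepsilon$. ∎

### A.6 Proof of Theorem 3.1 for $\lambda<0$

The boundedness of $\Gamma_L$ follows from Proposition 3.1. Put $\varepsilon=|\lambda|/10$. Apply (A.4) to a basis of vectors at each starting time. For a large constant $H$, with probability at least $1/2$,

$$\|J_{k,\ell}\|\le He^{\varepsilon k+(\lambda+\varepsilon)(\ell-k)},\qquad \|W_k\|\le He^{\varepsilon k}\qquad\text{for all }k\le\ell.$$

The remainder bound in (A.5) also holds, up to a constant, for complex displacements with $\|W_j\||\Delta_{j-1}|\le1$. On the event above, induction in (A.5) shows that every complex $\Delta_0$ with $|\Delta_0|\le\delta$ satisfies $|\Delta_\ell|\le2H\delta e^{(\lambda+\varepsilon)\ell}$, for a small constant $\delta$. Indeed the remainders contribute at most $C\delta^2e^{(\lambda+\varepsilon)\ell}\sum_je^{(\lambda+4\varepsilon)j}$.

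Follow the trajectory of $x_0$. Let $\mathcal E_j$ be the event that $\|W_j\|\le\delta/(4\sqrt N)$ and that the bounds above hold when time is counted from $j$. Then $\mathbb P(\mathcal E_j\mid\mathcal F_{j-1})\ge c$ for all $j$. By Lévy's zero–one law, some $\mathcal E_j$ occurs almost surely.

On $\mathcal E_j$, the displacement $\Delta_j=h_j-h_j(x_0)$ is at most $\delta/2$ on $\Omega$. It is therefore at most $\delta$ on a bounded complex neighbourhood $\mathcal U$ of $\Omega$, which is random but does not depend on $L$. For an almost surely finite $X$ and all $k$, we get

$$\sup_{\mathcal U}|E_k|\le Xe^{(2\lambda+4\varepsilon)k},\qquad e^{-S_k}\le Xe^{(\varepsilon-\lambda)k}.$$

By (A.6), for each $L$, with probability at least $1-Ce^{-cs}$,

$$\|J_{k,L}\|\le e^{s+\varepsilon k}e^{S_L-S_k}\qquad\text{for all }k\le L.$$

Insert these bounds into (A.5) and use $\lambda+6\varepsilon<0$. The functions

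$$g_L=e^{-S_L}\big(\Psi-\Psi(x_0)\big)$$

are then bounded in probability on $\mathcal U$. By Cauchy's estimates, they are bounded in probability in $C^2(\Omega)$.

Moreover, $|\partial_1g_L(x_0)|=|a\cdot v_L|\,|\partial_1h_0(x_0)|$ is bounded away from zero in probability. By compactness in $C^1(\Omega)$, so is $\operatorname{Var}_\Omega g_L$. Hence

$$\sum_k\nu_k^2\mu_L(k)=\frac{\int|\nabla g_L|^2}{\operatorname{Var}_\Omega g_L}$$

is bounded in probability. ∎

### A.7 Proof of Theorem 3.2

Define nonnegative coefficients, from the output backwards, by

$$A_{L,j}=\tfrac12a_j^2,\qquad A_{\ell,j}=\tfrac12\sum_iA_{\ell+1,i}\,(W_{\ell+1})_{ij}^2 .$$

Let $\delta_\ell$ be the difference between the pre-activations of $x$ and $y$ in layer $\ell$. Put

$$q_\ell=\mathbb E\sum_jA_{\ell,j}\delta_{\ell,j}^2\quad(\ell\le L),\qquad q_{L+1}=\mathbb E|\Psi(x)-\Psi(y)|^2.$$

We have $h_{\ell,j}(x)-h_{\ell,j}(y)=2\cos\vartheta_j\sin(\delta_{\ell,j}/2)$, where $\vartheta_j$ is the mean of the two pre-activations. Given all weights and all earlier biases, the $\vartheta_j$ are independent and uniform modulo $2\pi$. Cross terms therefore vanish, and

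$$q_{\ell+1}=\mathbb E\sum_jA_{\ell,j}\,4\sin^2(\delta_{\ell,j}/2).$$

For an infinitesimal displacement, the same computation shows that $q_\ell$ is conserved. This gives

$$G_\ell=\mathbb E\sum_jA_{\ell,j},\qquad q_0=\mathbb E|\nabla\Psi(x)\cdot(x-y)|^2,\qquad \mathbb E|\nabla\Psi|^2=\mathbb E\sum_jA_{0,j}|(W_0)_{j\cdot}|^2 .$$

Next, $\sin^{-2}s\ge s^{-2}+\frac13$ for all $s\ne0$. For $|s|<\pi$ this holds because the Laurent coefficients of $\sin^{-2}s$ are nonnegative. For $|s|\ge\pi$ the right-hand side is below $1$. Equivalently,

$$4\sin^2(\delta/2)\le\psi(\delta^2),\qquad \psi(u)=\frac{u}{1+u/12}.$$

The function $\psi$ is concave. Jensen's inequality, with weights $A_{\ell,j}/G_\ell$, gives $q_{\ell+1}\le G_\ell\,\psi(q_\ell/G_\ell)$, that is,

$$\frac1{q_{\ell+1}}\ge\frac1{q_\ell}+\frac1{12G_\ell}.$$

Summing over $\ell$ proves (4). It follows that

$$\mathbb E\operatorname{Var}_\Omega\Psi=\tfrac12\iint q_{L+1}\le6\Big(\sum_\ell G_\ell^{-1}\Big)^{-1}.$$

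Together with Parseval's identity $\sum_k\nu_k^2|\widehat\Psi_k|^2=\int|\nabla\Psi|^2$, this proves (5). ∎
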